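# Which Inclusions Does Stability Need? An Exact Occurrence Criterion for Word Equations with Regular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cook need not taste every noodle to know that the pot is done. Blahoudek et al. showed that word equations with regular constraints have a solution once the languages of the variables are nonempty and satisfy certain inclusions between the sides. Outside the chain-free part of a system, they require both inclusions of every equation. We give a strictly weaker condition on the set of inclusions, checkable by linear programming. Over an alphabet with at least two letters, it is the weakest possible among conditions that depend only on the *shape* of the system, meaning the set of occurrence vectors of its variables. For a single equation it is exact without this restriction, whereas for arbitrary systems no exact condition is primitive recursive. With the new condition, $m$ equations in $n$ variables need at most $m+n-1$ inclusions, where the earlier one may need $2m$. We also show that chain-free shapes are the only ones on which language refinement always terminates.

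## 1 Introduction

Word equations and regular constraints are the basic constraints of string solving. The stabilisation method of Blahoudek et al. [1] handles them together. It assigns a regular language to each variable and shrinks these languages until they fit the equations.

The method rests on the main theorem of [1]: if the languages are nonempty and the two sides of an equation denote the same language, then the equation has a solution. One inclusion is enough when the variables of its larger side occur nowhere else. For systems, the two cases are combined in an *inclusion graph*, which prescribes the inclusions to check. Equations involved in cyclic dependencies always get both.

This paper determines which inclusions are needed. For instance, the only inclusion graph of $x=yz\land x=zy$ has four inclusions, but $yz\subseteq x$ and $x\subseteq zy$ already guarantee a solution. The results are as follows.

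- For a single equation, we characterise exactly when one inclusion suffices (Theorem 1).
- For systems, we give a polynomial-time criterion that strictly extends inclusion graphs. It holds if and only if the chosen inclusions suffice for every system of the same shape. It also settles which inclusions may be checked on shortest words only. This is the main result (Theorem 2).
- A smallest set of inclusions meeting the criterion is computable in polynomial time and has at most $m+n-1$ elements (Theorem 3).
- Whether a given set of inclusions suffices for one given system cannot be decided in primitive recursive time (Theorem 4). An efficient criterion therefore needs some restriction, such as the one to shapes.
- Refinement with the smaller sets keeps the guarantees stated in [1]. Every shape that is not chain-free has an instance on which refinement diverges (Theorem 5).

## 2 Overview

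Consider $x=yz\land x=zy$ over $\Sigma=\{a,b\}$, with
$$L(y)=ab\Sigma^*,\qquad L(z)=\Sigma^*ab\Sigma^*,\qquad L(x)=ab\Sigma^*ab\Sigma^* .$$
This assignment is not stable in the sense of [1], since $L(z)L(y)\not\subseteq L(x)$. It does satisfy
$$L(y)L(z)\subseteq L(x)\subseteq L(z)L(y).$$

These two inclusions force a solution for any nonempty languages. The shortest words of the two outer languages have the same length, so the inclusions also hold between the three sets of shortest words. The two outer sets have the same finite size, so all three sets coincide. Their lexicographically first elements then coincide too. Here this gives the solution $y=z=ab$, $x=abab$.

The argument works whenever the inclusions have positive weights under which no variable is heavier on the left than on the right. One may also first delete equations that can be solved afterwards.

If no such weights exist for what remains, linear programming duality gives word lengths at which some inclusion has slack. We turn the slack into a counterexample. Either the lengths alone exclude a solution, or we split the variables into two-letter blocks and reverse one block, so that the equations force $ab=ba$ while the inclusions still hold.

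## 3 Preliminaries

*Sets and strings.* The alphabet $\Sigma$ is finite and contains distinct letters $a,b$. For a nonempty language $K$, let $K^{\min}$ be the set of its shortest words. Its *least word* $\min K$ is the lexicographically first of them. A shortest word of $KK'$ splits uniquely into shortest words of $K$ and $K'$, which gives the standard identities
$$(KK')^{\min}=K^{\min}K'^{\min},\quad |(KK')^{\min}|=|K^{\min}|\,|K'^{\min}|,\quad \min(KK')=\min K\cdot\min K'. \tag{1}$$

*String constraints.* A *term* is a nonempty word of variables. A *system* is a finite list of equations $s=t$ between terms. As in [1], constants are encoded by variables with singleton languages, and our criteria treat these as ordinary variables. We write $|s|_x$ for the number of occurrences of $x$ in $s$. For a vector $\ell$ indexed by variables, $\ell(s)=\sum_x|s|_x\ell_x$.

A *language assignment* $L$ gives each variable a regular language and extends to terms by concatenation. It is *feasible* if all its languages are nonempty. A string assignment $\nu$ is *under* $L$ if $\nu(x)\in L(x)$ for all $x$. It is a *solution* if $\nu(s)=\nu(t)$ for every equation.

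*Tests and plans.* The *full test* $s\subseteq t$ requires $L(s)\subseteq L(t)$. The weaker *short test* $s\sqsubseteq t$ requires $L(s)^{\min}\subseteq L(t)$. We write $s\to t$ for a test of either kind, with *source* $s$ and *target* $t$.

A *plan* is a system in which each equation $s=t$ carries a test $s\to t$, a test $t\to s$, or one of each. The equation is accordingly *one-way* or *two-way*. An assignment is *stable* if it passes all tests. The plan is *sufficient* if there is a solution under every feasible stable assignment.

A solution gives a stable assignment of singletons. Hence a plan is sufficient exactly when the stability theorem holds for it in the form of [1]: for all regular constraints, a solution exists iff the constraints have a feasible stable refinement.

*Shapes.* Number the $2m$ sides of a system. The *profile* of a variable is the vector of its numbers of occurrences in these sides. The *shape* of the system is the set of profiles of its variables. The shape of a plan also records the directions and kinds of its tests. A shape thus forgets the order within each side and the number of variables sharing a profile. Chain-freeness and the conditions on inclusion graphs depend only on shapes.

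A side is *private* in a system if each of its variables occurs exactly once in that system.

## 4 Stability with Fewer Inclusions

### 4.1 Single-Equation Systems

Theorems 1 and 2 of [1] say that two opposite inclusions suffice, and that one suffices if its target is private. There is exactly one further case.

**Theorem 1.** *A plan consisting of a single test $s\to t$ is sufficient iff $t$ is private or $|s|_x\le|t|_x$ for every variable $x$.*

In particular, either inclusion suffices for a *balanced* equation, in which every variable occurs equally often on both sides. The proof is in Appendix A.

### 4.2 Multi-Equation Systems

A list of tests $s_i\to t_i$ is *dominated* if there are rationals $\lambda_i>0$ with
$$\sum_i\lambda_i|s_i|_x\;\le\;\sum_i\lambda_i|t_i|_x\qquad\text{for every variable }x. \tag{2}$$
The empty list is dominated. The *core* of a plan is what remains after the following two steps.

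1. While some full test has a target that is private in the current system, delete its equation.
2. Then delete, simultaneously and only once, all equations with a short test whose target is private in the system left by Step 1.

Equations are deleted together with their tests. A private side stays private when other equations are deleted, so the order in Step 1 does not matter. A plan is *admissible* if the tests of its core are dominated.

**Theorem 2 (Main theorem).** *A plan is admissible iff every plan of the same shape is sufficient. Admissibility is decidable in polynomial time.*

The proof is in Appendix B. It also produces the solution: the least words solve the core, and the deleted equations are solved in reverse order.

*Example 1.* The plan $x\subseteq y,\ y\subseteq z$ has an empty core. The plan $x\sqsubseteq y,\ y\sqsubseteq z$ has the core $x\sqsubseteq y$, which is not dominated. Indeed, $L(x)=\{aa\}$, $L(y)=\{a,aa\}$, $L(z)=\{a\}$ passes both short tests and admits no solution.

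Section 5.3 of the report [1] states that all tests of an inclusion graph may be made short. Example 1 shows that this fails for systems, and Theorem 2 supplies the correct condition.

### 4.3 Constructing Smallest Plans and Chain-Freeness

Take a plan of full tests, and draw an edge from $s\subseteq t$ to $s'\subseteq t'$ whenever $s$ and $t'$ share a variable. The plan is an *inclusion graph* in the sense of [1] if the test of each one-way equation

- lies on no cycle, and
- has no variable in its target that occurs more than once among all targets.

A system is chain-free iff it has an acyclic inclusion graph [1, Theorem 5].

For a system $\mathcal E$, let $\mathcal E^\circ$ be the result of repeatedly deleting equations that have a private side. The *deletion test* of a deleted equation is the full test with that side as its target. No side of $\mathcal E^\circ$ is private in any system containing $\mathcal E^\circ$. Hence $\mathcal E^\circ$ is contained in the core of every plan for $\mathcal E$.

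**Lemma 1.** *Every inclusion graph for $\mathcal E$ is admissible and tests all equations of $\mathcal E^\circ$ in both directions. Moreover, $\mathcal E$ is chain-free iff $\mathcal E^\circ$ is empty.*

*Proof.* Suppose some one-way equations survive Step 1. Their tests lie on no cycle, so one of them, $s\subseteq t$, has no incoming edge from any of them. A variable of $t$ therefore occurs in none of their sources. It also occurs just once among all targets, hence in no two-way equation. So $t$ is private after Step 1, a contradiction. The core thus has only two-way equations, and (2) holds with all weights $1$.

The tests of a two-way equation form a cycle, so an acyclic inclusion graph forces $\mathcal E^\circ$ to be empty. Conversely, if $\mathcal E^\circ$ is empty, take the deletion tests. No variable occurs twice among their targets, and every edge leads to an equation deleted strictly later. They form an acyclic inclusion graph. ∎

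Theorem 2 therefore contains Theorems 1–3 of [1].

For an equation $e\colon s_e=t_e$, let $d_e=(|t_e|_x-|s_e|_x)_x$. Define the convex cone
$$\Gamma=\Big\{\mu\in\mathbb Q^{\mathcal E^\circ} : \sum_{e\in\mathcal E^\circ}\mu_ed_e\ge0\Big\}.$$
Call $e\in\mathcal E^\circ$ *rigid* if $\mu_e=0$ for all $\mu\in\Gamma$.

**Theorem 3.** *Let $\mathcal E$ have $m\ge1$ equations, $n$ variables and $r$ rigid equations. A smallest admissible plan for $\mathcal E$ has exactly $m+r$ tests and can be computed in polynomial time. Moreover, $r\le n-1$.*

The proof is in Appendix C. By Lemma 1, an inclusion graph has at least $m+|\mathcal E^\circ|$ tests. For the system $x_ix_j=x_jx_i$ ($1\le i<j\le n$), for example, it needs $2m$ tests, while $m$ suffice.

### 4.4 Criteria Beyond Shapes

A particular plan can be sufficient without being admissible. An example is $x\subseteq y,\ xx\subseteq yy$, whose second equation follows from the first. No efficient criterion recognises all such plans.

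**Theorem 4.** *Sufficiency of a given plan cannot be decided in primitive recursive time, even if all equations are one-way and all tests are full.*

The proof is in Appendix D.

## 5 Satisfiability Checking with Admissible Plans

A *refinement step* along $s\to t$ replaces a feasible assignment $L$ by finitely many feasible assignments $L'$, called *branches*, such that:

- **(R1)** $L'(x)\subseteq L(x)$ for all $x$, with equality if $x$ does not occur in $s$;
- **(R2)** $L'(s)\subseteq L(t)$;
- **(R3)** every $\nu$ under $L$ with $\nu(s)\in L(t)$ is under some $L'$.

The noodlification step of [1, Section 5.1] has these properties. Another implementation splits the languages of the variables of $s$ by the syntactic congruence of $L(t)$ and keeps the combinations satisfying (R2).

Given $\mathcal E$ and a feasible assignment, take the plan constructed for Theorem 3. It consists of the deletion tests and a dominated list of short tests for $\mathcal E^\circ$. The following adaptation of the algorithm of [1] explores the branches breadth first.

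1. Refine once along each deletion test, in the order of deletion.
2. If the least words of a branch solve $\mathcal E^\circ$, return SAT. Otherwise refine the branch along a short test that it fails, and repeat.
3. If no branch remains, return UNSAT.

The failing test in the second step exists by Lemma 2 of Appendix A.

**Theorem 5.**

*(a) The answers of the algorithm are correct. It terminates if the input is satisfiable or $\mathcal E$ is chain-free.*

*(b) If $\mathcal E$ is not chain-free, then some system of the same shape has unsatisfiable regular constraints on which every finite sequence of refinement steps leaves a branch. The steps may follow any of its equations, in either direction.*

Part (a) gives the new plans the guarantees that [1] states for inclusion graphs. Part (b) shows that no choice of tests extends termination to another shape. The proof is in Appendix E.

## 6 Related Work

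The closest work is [1], which introduced stability, inclusion graphs, noodlification and the use of shortest words in this setting. Its method was extended to length constraints [2] and string-integer conversions [3]. Those extensions add kinds of constraints. To my knowledge, inclusion graphs have remained the most general condition under which stability was known to imply a solution.

Chain-freeness is due to Abdulla et al. [4]. Hague et al. [5] describe it by repeatedly deleting equations whose variables on one side occur only once. Step 1 and $\mathcal E^\circ$ use this idea, which also underlies the graph construction in [1]. Hague et al. also show that some unsatisfiable constraints cannot be refuted by regular constraint propagation, even with Nielsen transformations and cuts. Theorem 5(b) concerns refinement alone, but covers every shape that is not chain-free.

Several tools are borrowed. The identities (1) are folklore. Balanced equations are familiar from the study of independent systems [6]. Condition (2) has the form of the repetitiveness condition for Petri nets [7]. Twisting one edge of a cycle recalls the construction of Cai, Fürer and Immerman [8]. Appendix D is in the spirit of the representations of $\mathcal J$-trivial monoids by reflexive relations [9] and by languages [10]. The pseudo-solutions of Appendix E are an elementary form of solutions in the free profinite monoid.

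## 7 Conclusion and Future Work

Admissibility is the weakest condition on the shape of a plan under which stability implies satisfiability, and it is exact for each single equation. It remains open whether sufficiency of an individual plan is decidable. The smaller plans have not been implemented, so their effect on running times is unknown.

## References

1. F. Blahoudek, Y.-F. Chen, D. Chocholatý, V. Havlena, L. Holík, O. Lengál, J. Síč: Word equations in synergy with regular constraints (technical report). arXiv:2212.02317 (2022). All numbering refers to this report.
2. Y.-F. Chen, D. Chocholatý, V. Havlena, L. Holík, O. Lengál, J. Síč: Solving string constraints with lengths by stabilization. Proc. ACM Program. Lang. 7(OOPSLA2) (2023).
3. V. Havlena, L. Holík, O. Lengál, J. Síč: Cooking string-integer conversions with noodles. SAT 2024.
4. P. A. Abdulla, M. F. Atig, B. P. Diep, L. Holík, P. Janků: Chain-free string constraints. ATVA 2019.
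5. M. Hague, A. Jeż, A. W. Lin, O. Markgraf, P. Rümmer: The power of regular constraint propagation. arXiv:2508.19888 (2025).
6. A. Saarela: Systems of word equations, polynomials and linear algebra: a new approach. arXiv:1401.7498 (2014).
7. T. Murata: Petri nets: properties, analysis and applications. Proc. IEEE 77 (1989).
8. J.-Y. Cai, M. Fürer, N. Immerman: An optimal lower bound on the number of variables for graph identification. Combinatorica 12 (1992).
9. H. Straubing: On finite $\mathcal J$-trivial monoids. Semigroup Forum 19 (1980).
10. A. Vernitski: Ordered and $\mathcal J$-trivial semigroups as divisors of semigroups of languages. Int. J. Algebra Comput. 18 (2008).
11. Ph. Schnoebelen: Verifying lossy channel systems has nonprimitive recursive complexity. Inf. Process. Lett. 83 (2002).
12. L. H. Haines: On free monoids partially ordered by embedding. J. Combin. Theory 6 (1969).

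## A Proof of Theorem 1

**Lemma 2.** *If a feasible $L$ passes a dominated list of tests $s_i\to t_i$, then $L(s_i)^{\min}=L(t_i)^{\min}$ for all $i$. Consequently, $\nu(x)=\min L(x)$ solves all equations $s_i=t_i$.*

*Proof.* Put $\delta_x=\sum_i\lambda_i(|t_i|_x-|s_i|_x)\ge0$. For every real vector $v$,
$$\sum_x\delta_xv_x=\sum_i\lambda_i\big(v(t_i)-v(s_i)\big). \tag{3}$$

Let $\ell_x$ be the length of the shortest words of $L(x)$. Either kind of test gives $L(s_i)^{\min}\subseteq L(t_i)$, so $\ell(s_i)\ge\ell(t_i)$. For $v=\ell$, all summands on the left of (3) are nonnegative and all on the right are nonpositive. They therefore all vanish. Thus $\delta_x\ell_x=0$ for all $x$, and $\ell(s_i)=\ell(t_i)$ for all $i$. The latter gives
$$L(s_i)^{\min}\subseteq L(t_i)^{\min}. \tag{4}$$

Now let $h_x=\log|L(x)^{\min}|$. By (1), $h(s)=\log|L(s)^{\min}|$ for every term $s$. If $\delta_x>0$, then $\ell_x=0$, so $L(x)^{\min}=\{\epsilon\}$ and $h_x=0$. For $v=h$, the left side of (3) is therefore zero. The summands on the right are nonnegative by (4), so they vanish.

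The finite sets in (4) thus have equal sizes and are equal. By (1), $\nu(s_i)=\min L(s_i)=\min L(t_i)=\nu(t_i)$. ∎

*Proof of Theorem 1.* Let $L$ be feasible and stable. If $|s|_x\le|t|_x$ for all $x$, apply Lemma 2. If $t$ is private, give the variables of $s$ their least words. Then $\nu(s)\in L(t)$, and a factorisation of this word gives values to the variables of $t$.

Suppose that neither condition holds, and put $c_v=|s|_v-|t|_v$. Choose $y$ with $c_y>0$, and choose a variable $x$ of $t$ that occurs at least twice in $st$. In each case below, the variables not mentioned get $\{\epsilon\}$.

- If $c_x>0$, let $L(x)=a^+$.
- If $c_x=0$, let $L(x)=a^*$ and $L(y)=\{a\}$.
- If $c_x<0$, let $L(x)=a^*\setminus\{a^{2c_y}\}$ and $L(y)=\{a^{2|c_x|}\}$. Here $|t|_x\ge2$ and $L(x)L(x)=a^*$.

In each case $L(t)=a^ka^*$ for some $k$, and $L(s)\subseteq a^ka^*$. So $L$ passes the test, whether full or short.

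A solution would satisfy $\sum_vc_v|\nu(v)|=0$. In the first two cases this sum is positive. In the third it vanishes only if $|\nu(x)|=2c_y$, which $L(x)$ excludes. ∎

## B Proof of Theorem 2

The core is computable in polynomial time. After scaling the weights to $\lambda_i\ge1$, domination is a linear program. Both privacy in a subsystem and condition (2) can be read from the set of profiles. So plans of the same shape have corresponding cores and are admissible together.

Fix a plan $P$. Let $\mathcal D$ be the system left by Step 1, and let $\mathcal C\subseteq\mathcal D$ be the core. For each deleted equation, *select* a test that caused its deletion.

### B.1 Admissible Plans Are Sufficient

Let $P$ be admissible and let $L$ be feasible and stable. Start with $\nu(x)=\min L(x)$ for all $x$. This solves $\mathcal C$ by Lemma 2.

For a test $s\sqsubseteq t$ selected in Step 2, we have $\nu(s)\in L(s)^{\min}\subseteq L(t)$. The variables of $t$ are distinct, so we can redefine them under $L$ to get $\nu(t)=\nu(s)$. They occur nowhere else in $\mathcal D$, so no other side of $\mathcal D$ changes. Doing this for all such tests solves $\mathcal D$.

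Now take the tests $s\subseteq t$ selected in Step 1, in reverse order of deletion. Since $\nu(s)\in L(s)\subseteq L(t)$, we can again redefine the variables of $t$ to get $\nu(t)=\nu(s)$. By privacy, this affects neither $s$ nor any equation solved so far. The result is a solution under $L$.

### B.2 Counterexamples for Inadmissible Shapes

Let $U$ be the set of variables occurring exactly once in $\mathcal D$. Let $F$ be the set of variables in the sources of the tests selected in Step 2. Two facts follow from the definition of the core.

- **(C1)** The target of every core test contains a variable outside $U$. Otherwise its equation would have been deleted.
- **(C2)** A variable of $\mathcal C$ outside $U\cup F$ occurs at least twice in $\mathcal C$. Indeed, it occurs at least twice in $\mathcal D$, and all variables of $\mathcal D\setminus\mathcal C$ lie in $U\cup F$.

**Lemma 3.** *Suppose a feasible $L$ passes the core tests, and no solution of $\mathcal C$ under $L$ gives every variable of $F$ a shortest word. Then $P$ is not sufficient.*

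*Proof.* For each test $s\sqsubseteq t$ selected in Step 2, give the first variable of $t$ the language $L(s)^{\min}$ and its other variables $\{\epsilon\}$. Then treat the tests selected in Step 1 in reverse order in the same way, using $L(s)$ in place of $L(s)^{\min}$.

By privacy, no change affects $\mathcal C$, $F$, the current source, or an equation treated earlier. Each deleted equation now passes its selected test and the full test in the opposite direction. So the new assignment is feasible and stable.

A solution under it would have $\nu(s)\in L(s)^{\min}$ for every test selected in Step 2. It would thus give shortest words to all variables of $F$, contrary to the hypothesis. ∎

Assume now that $P$ is not admissible. For the core tests $s_i\to t_i$, put $M_{i,x}=|s_i|_x-|t_i|_x$. There is no $\xi\ge0$ with $M^\top(\mathbf 1+\xi)\le0$. By Farkas' lemma, there is $\ell\ge0$ with $M\ell\ge0$ and $\mathbf 1^\top M\ell>0$. We may take $\ell$ integral. Thus
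$$\ell(s_i)\ge\ell(t_i)\text{ for all }i,\text{ strictly for some }i. \tag{5}$$
We distinguish whether there is a nonnegative integer vector $\gamma$ such that
$$\gamma\text{ vanishes on }U\cup F\quad\text{and}\quad(\ell+\gamma)(s_i)=(\ell+\gamma)(t_i)\text{ for all }i. \tag{6}$$

**Case 1: there is no such $\gamma$.** Let $L(x)=\{a^{\ell_x}\}$ for $x\in U$, and $L(x)=a^{\ell_x}a^*$ otherwise. By (5) and (C1),
$$L(s_i)\subseteq a^{\ell(s_i)}a^*\subseteq a^{\ell(t_i)}a^*=L(t_i).$$
A solution of $\mathcal C$ with shortest words on $F$ would give a vector $\gamma_x=|\nu(x)|-\ell_x$ satisfying (6). By Lemma 3, $P$ itself is not sufficient.

**Case 2: there is such a $\gamma$.** For each variable $x$, introduce the following pairs $pp'$ of fresh variables:

- $\ell_x$ *fixed pairs*, with $L(p)=\{a\}$ and $L(p')=\{b\}$;
- $\gamma_x$ *free pairs*, with $L(p)=L(p')=\{a,b\}$.

The old variables get $\{\epsilon\}$. To every side of $P$, append one copy of each pair of $x$ for each occurrence of $x$ in that side, with all fixed pairs before all free pairs. Each fresh variable has the profile of its old variable, so the shape is unchanged.

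A side $s$ becomes a side $s'$ with
$$L(s')=(ab)^{\ell(s)}\{a,b\}^{2\gamma(s)}.$$
By (5) and (6), $L$ passes all core tests. The two sides of a core equation have equally many pairs. We say that the $j$-th pair of one side *faces* the $j$-th pair of the other.

Form an undirected multigraph, with loops allowed. Its vertices are the free pairs occurring in the core and one vertex $\rho$ that represents all fixed pairs. Any two facing occurrences, at least one of them free, contribute an edge.

By (6) and (C2), every free vertex has degree at least two. At a strict inequality in (5), a fixed pair faces a free one. The component of $\rho$ therefore has at least two vertices and at most one leaf. It is not a tree, so it has an edge $f$ whose removal leaves it connected.

Choose a free occurrence $pp'$ at $f$ and rewrite this one occurrence as $p'p$. Neither the shape nor the language of any side changes. Call the resulting plan $P'$.

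Suppose $\nu$ solves the core of $P'$ under $L$. All pairs have length two, so facing occurrences have equal values. Fixed pairs have value $ab$. Following the edges other than $f$, every pair in the component of $\rho$ has value $ab$ when read in its original order. At $f$ this gives $ba=ab$, a contradiction.

By Lemma 3 applied to $P'$, the plan $P'$ is not sufficient. This completes the proof of Theorem 2. ∎

The convention in [1] excludes trivial and repeated equations. To meet it, add further copies of the old variables with language $\{\epsilon\}$, and order them so that all sides differ.

## C Proof of Theorem 3

*Construction.* For each $e\in\mathcal E^\circ$, linear programming either finds a vector of $\Gamma$ with coordinate $\pm1$ at $e$ or shows that $e$ is rigid. Add up the vectors found, one at a time, each with a multiplier from $\{1,\dots,m+1\}$ that cancels no nonzero coordinate. Such a multiplier exists because each coordinate excludes at most one. The sum $\mu\in\Gamma$ vanishes exactly at the rigid equations.

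Give the equations outside $\mathcal E^\circ$ their deletion tests. Give $e\in\mathcal E^\circ$ the test $s_e\sqsubseteq t_e$ if $\mu_e>0$, the test $t_e\sqsubseteq s_e$ if $\mu_e<0$, and both if $\mu_e=0$.

The core of this plan is $\mathcal E^\circ$. Condition (2) holds with weight $|\mu_e|$ on each one-way equation and weight $1$ on both tests of each rigid equation. The plan is admissible and has $m+r$ tests.

*Minimality.* Take an admissible plan with weights as in (2). Give weight $0$ to tests that are absent or outside the core. For $e\in\mathcal E$, let $\mu_e$ be the weight of $s_e\to t_e$ minus that of $t_e\to s_e$. Then $\sum_{e\in\mathcal E}\mu_ed_e\ge0$.

Remove from this sum the equations outside $\mathcal E^\circ$, in the order of deletion. We check that it stays nonnegative. When $e$ is removed, we may assume that $t_e$ is its private side, since exchanging the sides changes the signs of both $\mu_e$ and $d_e$. The coordinate of a variable of $t_e$ equals $\mu_e$, so $\mu_e\ge0$. Dropping $\mu_ed_e$ makes the coordinates of the variables of $t_e$ zero and decreases no other coordinate.

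Hence the restriction of $\mu$ to $\mathcal E^\circ$ lies in $\Gamma$. Since $\mathcal E^\circ$ is contained in the core, each of its one-way equations has $\mu_e\ne0$. Every rigid equation is therefore two-way, and the plan has at least $m+r$ tests.

*The bound.* By the definition of rigidity, no nontrivial linear combination of the vectors $d_e$ of rigid equations is nonnegative. So these vectors are linearly independent, and their span misses $\mathbf 1\in\mathbb Q^n$. Thus $r\le n-1$. ∎

## D Proof of Theorem 4

A *lossy channel system* with one channel has finitely many states and messages. A transition $(q,!z,q')$ appends the message $z$ to the channel, and $(q,?z,q')$ removes $z$ from its front. Any message may be lost at any time. We use two published facts.

- Reachability in these systems cannot be decided in primitive recursive time [11]. By writing the initial contents and reading the final ones, we may take the question to be whether $(q_0,\epsilon)$ reaches $(q_f,\epsilon)$.
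- Every language over a finite alphabet that is closed under scattered subwords is regular [12].

**The plan.** We use as symbols the messages, two markers $\triangleright,\triangleleft$, and *heads*. The heads are the states, two symbols $p_\tau,\bar p_\tau$ for each writing transition $\tau$, and a symbol $g$. Take the following rewriting rules, where $y$ ranges over messages.

- For $(q,?z,q')$, the rule $qz\Rightarrow q'$.
- For $\tau=(q,!z,q')$, the rules
$$q\Rightarrow p_\tau,\quad p_\tau y\Rightarrow yp_\tau,\quad p_\tau{\triangleleft}\Rightarrow\bar p_\tau z{\triangleleft},\quad y\bar p_\tau\Rightarrow\bar p_\tau y,\quad{\triangleright}\bar p_\tau\Rightarrow{\triangleright}q'.$$
- The rules $yy\Rightarrow y$.
- The rules $p\Rightarrow g$ for all heads $p\neq g$, and ${\triangleright}g{\triangleleft}\Rightarrow{\triangleright}q_0{\triangleleft}$.

Put $v_0={\triangleright}g{\triangleleft}$ and $u_0={\triangleright}q_f{\triangleleft}$. Let $R$ be the set of words obtained from $v_0$ by applying rules and deleting messages. Each word of $R$ has the two markers at its ends, with one head and some messages between them.

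The head $g$ can be left only by restarting at $q_0$ with an empty channel. The other rules simulate transitions and losses. So $u_0\in R$ iff $(q_0,\epsilon)$ reaches $(q_f,\epsilon)$.

Regard the symbols as variables. For each rule $v\Rightarrow u$, the plan has the equation $u=v$ with the test $u\subseteq v$. It also has $x_0=u_0$ with the test $x_0\subseteq u_0$, where $x_0$ is fresh. The plan is computable in polynomial time. We show that it is sufficient iff $u_0\in R$.

**Suppose $u_0\in R$.** Let $L$ be feasible and stable. For a message $y$, the inclusion $L(y)\subseteq L(y)L(y)$ forces $\epsilon\in L(y)$, by comparing shortest lengths. So neither deleting a message nor applying a rule enlarges the language of a term. Hence $L(x_0)\subseteq L(u_0)\subseteq L(v_0)$.

Pick $\nu(x_0)\in L(x_0)$ and factorise it under $L$ as $\nu(\triangleright)\nu(g)\nu(\triangleleft)$. Give every head the value $\nu(g)$, which the tests $g\subseteq p$ permit. Give every message the value $\epsilon$. This solves all equations.

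**Suppose $u_0\notin R$.** Let $D$ be the regular language of scattered subwords of words in $R$. Then $v_0\in D$. Also $u_0\notin D$, since $u_0$ could arise from a word of $R$ only by deleting messages.

The language $D$ is closed under the rules. This is clear for $yy\Rightarrow y$. For any other rule $v\Rightarrow u$, suppose $\alpha v\beta$ embeds in a word of $R$. As $v$ contains the head, only messages lie between the images of consecutive symbols of $v$. Deleting these messages and applying the rule shows that $\alpha u\beta\in D$.

List all unions of left quotients $w^{-1}D$ as $S_0,\dots,S_N$, without repetition and with supersets before their subsets. Then $S_0=D$ and $S_N=\emptyset$. Each $S_i$ is closed under subwords and under the rules, and the family is closed under unions and left quotients. For a word $w$ of symbols, define
$$T_w=\{(i,j): S_i\supseteq S_j\supseteq w^{-1}S_i\}.$$
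These relations have four properties.

1. $T_w$ is reflexive, since $w^{-1}S_i\subseteq S_i$. Its pairs satisfy $i\le j$.
2. $(i,j)\in T_{ww'}$ iff $(i,k)\in T_w$ and $(k,j)\in T_{w'}$ for some $k$. The "if" part follows from monotonicity of quotients. For "only if", take $S_k=S_j\cup w^{-1}S_i$ and note that $w'^{-1}S_k=w'^{-1}S_j\cup(ww')^{-1}S_i\subseteq S_j$.
3. $T_u\subseteq T_v$ for each rule $v\Rightarrow u$, since $v^{-1}S_i\subseteq u^{-1}S_i$.
4. $(0,N)\in T_w$ iff $w^{-1}D=\emptyset$, that is, iff $w\notin D$.

Take distinct letters $c_1,\dots,c_N$ and let $W=c_1\cdots c_N$. Let $J$ be the set of words over these letters that are not factors of $W$. Define the regular languages
$$K(w)=J\cup\{c_{i+1}\cdots c_j:(i,j)\in T_w\}.$$
Each contains $\epsilon$. We have $K(ww')\subseteq K(w)K(w')$ by property 2 and because $J\subseteq K(w)\cdot\epsilon$. Conversely, a product outside $J$ is a factor of $W$. If both its pieces are nonempty, they occupy adjacent intervals of $W$, and property 2 applies. If a piece is empty, use reflexivity as well. Thus $K(ww')=K(w)K(w')$.

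Set $L(x)=K(x)$ for each symbol $x$, and $L(x_0)=\{W\}$. This assignment is feasible, and it is stable by properties 3 and 4. A solution under it would satisfy the equation $g=q_f$, and so
$$W=\nu(u_0)=\nu(v_0)\in K(v_0).$$
This contradicts property 4, since $v_0\in D$.

Finally, the injective morphism $c_i\mapsto ab^i$ transfers the counterexample to $\Sigma$. ∎

## E Proof of Theorem 5

**(a)** By (R3), no solution is lost, so the answer UNSAT is correct.

The source of a deletion test shares no variable with its target. By (R1) and (R2), the test therefore holds after refining along it. It continues to hold, because no later step changes its target. When the algorithm returns SAT, the solution of $\mathcal E^\circ$ thus extends to $\mathcal E$ as in Appendix B.1.

If $\mathcal E$ is chain-free, then $\mathcal E^\circ$ is empty, and the algorithm stops after the deletion tests.

If $\nu$ is a solution, (R3) lets us follow a sequence of branches containing it. When a failed short test $s\sqsubseteq t$ is refined, (R2) removes a shortest word of $L(s)$. Some variable $x$ therefore loses one of its shortest words, whose length is at most $|\nu(x)|$. This can happen only finitely often. So the sequence reaches SAT, and breadth-first search terminates.

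**(b)** Call a sequence $(\nu_k)$ of string assignments under $L$ a *pseudo-solution* if, for every equation $s=t$ and every regular language $K$,
$$\nu_k(s)\in K\iff\nu_k(t)\in K\qquad\text{for all large }k.$$
Consider a refinement step along $s\to t$. Taking $K=L(t)$ gives $\nu_k(s)\in L(t)$ for large $k$. By (R3), one of the finitely many branches contains an infinite subsequence, which is again a pseudo-solution. So it suffices to construct an unsatisfiable instance with a pseudo-solution.

We use the following consequence of the finiteness of syntactic monoids. For a fixed regular language and all large $k$, the words $a^{j\cdot k!}$ with $j\ge1$ are syntactically congruent.

It is enough to treat $\mathcal E^\circ$, which is nonempty by Lemma 1. Any splitting of variables below is also performed in the deleted equations. Variables outside $\mathcal E^\circ$ get $\Sigma^*$, and each $\nu_k$ is extended to solve the deleted equations exactly, in reverse order.

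Variables occurring once in $\mathcal E^\circ$ get $\{\epsilon\}$ and are ignored from now on. Every side of $\mathcal E^\circ$ still contains a variable, because none is private.

Suppose no positive integer vector $\omega$ on the remaining variables satisfies $\omega(s)=\omega(t)$ for all equations of $\mathcal E^\circ$. Then the constraints $L(x)=a^+$ are unsatisfiable, and $\nu_k(x)=a^{k!}$ is a pseudo-solution.

Otherwise, fix such an $\omega$. Replace each remaining variable $x$ by $\omega_x$ triples $pqo$ of fresh variables, with
$$L(p)=a^+,\qquad L(q)=a^*ba^*,\qquad L(o)=\{b\}.$$
The two sides of each equation of $\mathcal E^\circ$ have equally many triples. The multigraph joining facing triples has minimum degree at least two, so it has a cycle, possibly a loop. At one edge of this cycle, rewrite one occurrence $pqo$ as $qpo$. The shape is unchanged.

The value of every occurrence of a triple contains exactly two letters $b$ and ends in $b$. In a solution, facing occurrences must therefore have equal values. Going around the cycle gives $\nu(pq)=\nu(qp)$. This is impossible, since $\nu(p)$ is nonempty and so the single $b$ lies at different positions in the two words.

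On the other hand, setting $\nu_k(p)=a^{k!}$, $\nu_k(q)=a^{k!}ba^{k!}$ and $\nu_k(o)=b$ in all triples gives a pseudo-solution. ∎
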